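# Measuring the e-power lost by microcanonical e-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth-rate optimal e-variable for a microcanonical maximum entropy null is explicit, and it remains valid for the corresponding canonical null. We study how much e-power, Δ, the best canonical e-variable gains over it. For independent, identically distributed blocks of finite data whose null sufficient statistic is lattice-valued, aperiodic and strictly overdispersed, we prove that Δ is exponentially small in the number of blocks. We then turn to $2\times k$ contingency tables with groups of equal size $m$. For fixed $m\ge2$, with any prior density used independently in each group or with the normalized maximum likelihood, $\Delta=e^{-\Theta(k)}$ as $k\to\infty$. For independent uniform priors and fixed $k\ge2$, we prove $\Delta\sim C_k(m\log m)^{-(k-1/2)}$ as $m\to\infty$, with an explicit constant. For the same priors, the exponent $k-1/2$ holds uniformly in $k$.

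## I. INTRODUCTION

An e-variable is a nonnegative statistic with expectation at most one under every null distribution. Its quality is measured by its *e-power*, the expectation of its logarithm under the alternative. The growth-rate optimal (GRO) e-variable maximizes this quantity [2, 3], but it is rarely available in closed form.

Giuffrida, Garlaschelli and Grünwald [1] proposed a substitute for maximum entropy models (MEMs). They solved the problem exactly for the microcanonical null, which has hard constraints, and showed that the solution is also an e-variable for the canonical null, which has soft constraints. They bounded the lost e-power Δ by a computable quantity $r$, and gave heuristic and numerical evidence that $r\to0$. For $2\times k$ tables, their experiments led them to recommend the substitute when the groups are large.

We ask how much any canonical e-variable can improve on this construction. We give a general upper bound and, for $2\times k$ tables, upper and lower bounds that match.

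The closest earlier theorem is due to Hao and Grünwald [4], who call the microcanonical e-variable *conditional*. They consider the *anti-simple* case, in which the null sufficient statistic has a larger covariance under the alternative than under the null. There they prove that the loss is zero for Gaussian models and, under regularity conditions, $o(1)$ for general exponential families. For MEMs with lattice statistics, Theorem 1 replaces $o(1)$ by an exponential rate, and Theorem 2 shows that no faster rate holds in general.

Other work finds the GRO e-variable against a single Bernoulli alternative [5], bounds the loss for small effect sizes [6], and compares e-variables for $2\times2$ tables empirically [7]. We know of no earlier lower bound on Δ for the Bayesian and normalized maximum likelihood (NML) alternatives of [1].

Our upper bounds correct a mixing density by deconvolution, an idea used for beta and Gaussian mixtures in [8–10]. Frequency cutoffs involving $\sqrt{\log m}$ are familiar from Gaussian deconvolution [11]. Here the cutoff is set by the requirement that a prior be nonnegative, and we locate it exactly.

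Section II expresses Δ as a distance to a set of mixtures. Section III treats general MEMs, and Section IV treats contingency tables. The proofs are in the Supplementary Materials.

## II. THE E-POWER GAP

Let the data $\mathbf x$ take values in a finite set. The canonical null consists of the distributions proportional to $e^{\theta\cdot T(\mathbf x)}$, where $T$ is the null sufficient statistic. Let $\Omega_0(t)$ count the configurations with $T=t$. The alternative is represented by one distribution $\bar P_1$, and $W$ denotes the law of $T$ under $\bar P_1$. The microcanonical GRO e-variable of [1] is

$$S^{\rm GRO}_{\rm mic}(\mathbf x)=\bar P_1(\mathbf x)\,\frac{\Omega_0(T(\mathbf x))}{W(T(\mathbf x))},$$

with value 1 where the denominator vanishes. Writing $S^{\rm GRO}_{\rm can}$ for the canonical GRO e-variable, we define the *gap*

$$\Delta=\mathbb E_{\bar P_1}\big[\log S^{\rm GRO}_{\rm can}-\log S^{\rm GRO}_{\rm mic}\big].$$

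For a finite, possibly signed, measure $w$ on the null parameters, let $B_w$ be the corresponding mixture of the null laws of $T$. Logarithms are natural.

**Lemma 1.** *We have $\Delta=\inf_w D_{\rm KL}(W\|B_w)$, where $w$ ranges over priors. Moreover:*

*(a) For every finite nonnegative $w$, normalized or not,*
$$\Delta\le\sum_t\ell\big(W(t),B_w(t)\big),\qquad \ell(a,b)=a\log(a/b)-a+b .$$

*(b) If $E(T)$ is a canonical e-variable, then so is $E(T)\,S^{\rm GRO}_{\rm mic}$. Hence $\Delta\ge\mathbb E_W[\log E]$.*

Thus upper bounds come from priors, and lower bounds come from bets on $T$.

### Example A

Take two groups of two binary outcomes, with independent uniform priors on the two success probabilities. Let $T$ be the total number of ones. Then $W=(1,2,3,2,1)/9$. This equals $B_w$ for the prior with masses $1/18,\ 8/9,\ 1/18$ at $p=0,\ 1/2,\ 1$, so $\Delta=0$. Lower bounds must therefore exclude some small tables.

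## III. APPLICATION TO MAXIMUM ENTROPY MODELS

Suppose the data consist of $k$ blocks. Under the null, the blocks are i.i.d. from a fixed canonical MEM on a finite set, with statistic $\mathbf c_0\in\mathbb Z^d$. Thus $T$ is the sum of $\mathbf c_0$ over the blocks. Under $\bar P_1$, the blocks are i.i.d. from a fixed distribution $Q$.

We call $Q$ *aperiodic* if the differences between values of $\mathbf c_0$ of positive $Q$-probability generate $\mathbb Z^d$. In that case there is a null distribution $P$ with $\mathbb E_P\mathbf c_0=\mathbb E_Q\mathbf c_0$. Let $\Sigma_P$ and $\Sigma_Q$ be the covariance matrices of $\mathbf c_0$ under $P$ and $Q$.

**Theorem 1.** *If $Q$ is aperiodic and $\Sigma_Q-\Sigma_P$ is positive definite, then there is $c>0$ such that $\Delta\le e^{-ck}$ for all sufficiently large $k$.*

The Gaussian prior used in [4] matches the law of $T$ at the level of the central limit theorem. The prior constructed in Section S2 matches it up to an exponentially small relative error, over deviations of $T$ of order $k$.

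### Example B

Consider an $l\times k$ table with $m\ge2$ observations per group. Draw the probability vector of each group independently from a fixed prior density on the simplex. A block is one group, and $\mathbf c_0$ lists its first $l-1$ counts. If $\mathbf p$ lists the corresponding probabilities, the law of total covariance gives

$$\Sigma_Q-\Sigma_P=m(m-1)\operatorname{Cov}(\mathbf p).\tag{1}$$

This matrix is positive definite, so Theorem 1 applies even with two observations per group.

## IV. APPLICATION TO CONTINGENCY TABLES AND RELATED MODELS

We now consider $k$ groups of $m$ binary outcomes, with $n=km$. Under the null, all outcomes share one success probability $p\in[0,1]$. The total $T$ then has law

$$b_p(t)=\binom nt p^t(1-p)^{n-t}.$$

### A. Many groups of fixed size

**Theorem 2.** *Fix $m\ge2$. Let $\bar P_1$ be either the Bayesian marginal likelihood obtained from one fixed prior density on $[0,1]$, used independently in each group, or the canonical NML distribution. There are $0<c<C<\infty$, depending on $m$ and on this choice, such that for all sufficiently large $k$,*
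$$e^{-Ck}\le\Delta\le e^{-ck}.$$

In particular, the microcanonical e-variable is never exactly optimal for the canonical test once $k$ is large.

### B. A fixed number of large groups

From here on, the priors are independent and uniform, as in the running example of [1]. We write $\Delta_{m,k}$ for the gap. Now $W$ is the $k$-fold convolution of the uniform law on $\{0,\dots,m\}$. Let $\rho_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$.

**Theorem 3.** *For uniform priors and fixed $k\ge2$, as $m\to\infty$,*
$$\Delta_{m,k}=\frac{C_k+o(1)}{(m\log m)^{k-1/2}},\qquad C_k=\frac1{2\pi(2k-1)}\sum_{j=1}^{k-1}\frac{\binom kj^2}{\rho_k(j)}\left(\frac{j(k-j)}{k(k-1)}\right)^{k-1/2}.$$

The distribution $W$ is piecewise polynomial, and each term of $C_k$ comes from one interior knot. A nonnegative binomial mixture can reproduce the singularity at a knot up to a frequency of order $\sqrt{\log m/m}$, and no further. Section S4 constructs canonical e-variables that bet on the remaining frequencies. They recover any prescribed fraction less than one of the gap.

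### Example C (continued from Example A)

For $2\times2$ tables, $W$ is triangular and has one interior knot. Theorem 3 gives

$$\Delta_{m,2}\sim\frac{\sqrt2}{6\pi}\,(m\log m)^{-3/2}.$$

### C. Growing number and size of groups

**Theorem 4.** *For uniform priors,*
$$\lim_{m\to\infty}\ \sup_{k\ge2}\left|\frac{\log(1/\Delta_{m,k})}{(k-\frac12)\log m}-1\right|=0 .$$

Apply Theorem 4 for large $m$, and Theorem 2 for the finitely many remaining values of $m$. This yields absolute constants $c,C,n_0>0$ such that

$$m^{-Ck}\le\Delta_{m,k}\le m^{-ck}\qquad\text{whenever } m,k\ge2 \text{ and } km\ge n_0.\tag{2}$$

### D. Evaluating the pseudo approximation

The bound used in [1] is $r=D_{\rm KL}(W\|B_{w_{\rm pseudo}})$. For uniform priors, $w_{\rm pseudo}$ is the law of the average of $k$ independent uniform variables.

Fix $m$ and let $k\to\infty$. Then $(T-n/2)/\sqrt k$ has a centered Gaussian limit, with variance $m(m+2)/12$ under $W$ and $m^2/12+m/4$ under $B_{w_{\rm pseudo}}$. Lower semicontinuity of relative entropy gives

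$$\liminf_{k\to\infty}r\ \ge\ \frac12\left(\log\frac{m+3}{m+2}-\frac1{m+3}\right)>0 .$$

So $r$ stays away from zero while the true gap vanishes exponentially. The apparent need for large groups comes from the looseness of $r$.

### E. Connection to network models

As explained in [1], testing the partial configuration model against the bipartite Erdős–Rényi model is a $2\times k$ problem. Here $k$ is the size of the constrained layer and $m$ that of the other layer. With uniform priors and $m,k\ge2$, Eq. (2) shows that the gap vanishes as soon as either layer grows.

## V. CONCLUSION

For $2\times k$ tables with equal groups and uniform priors, the largest possible improvement on the microcanonical e-variable is $m^{-\Theta(k)}$, apart from finitely many tables with $m,k\ge2$. For fixed $k$ we found its exact asymptotic value. The exponential upper bound extends to general MEMs with i.i.d., aperiodic and strictly overdispersed blocks.

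These results concern e-power under $\bar P_1$, and they do not bound the loss at an individual parameter value. We have not identified the exponential rate in Theorem 2, nor extended Theorems 3 and 4 to other priors.

---

# Supplementary Materials

The positive constants $c,C$ may change from line to line. Auxiliary notation is local to each section.

## S1. Proof of Lemma 1

We use the duality theorem of [2, Theorem 1] and [3]. On a finite sample space, it says that the largest e-power of an e-variable equals $\inf_wD_{\rm KL}(\bar P_1\|P_0^w)$, where $P_0^w$ is the null mixture with prior $w$. Since $P_0^w(\mathbf x)=B_w(T)/\Omega_0(T)$, subtracting the e-power of $S^{\rm GRO}_{\rm mic}$ gives the formula for Δ.

For (a), normalize $w$ by its mass $Z$ and use $\log Z\le Z-1$. For (b), note that $S^{\rm GRO}_{\rm mic}$ has conditional expectation one given $T$ under every null distribution. ∎

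We will use three elementary properties of $\ell$:

$$\ell(a,b)\le\frac{(a-b)^2}{b},\qquad \ell(a,b+u)\le\ell(a,b)+u\ \ (u\ge0),\qquad \ell(a,b)\le b\ \ (b\ge a).\tag{S1}$$

## S2. Proof of Theorem 1

### A. A local Laplace inversion

Call Φ a *phase* if it is holomorphic near $0\in\mathbb C^d$, is real at real points, and has $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\Phi''(0)$ positive definite. Let $z(x)$ solve $\nabla\Phi(z)=x$ near 0. The Legendre transform $\Phi^*(x)=x\cdot z(x)-\Phi(z(x))$ is again a phase, with Hessian $\Phi''(0)^{-1}$ at 0.

Call $(a_k)$ an *amplitude* if the $a_k$ are holomorphic on a common neighborhood of 0, are real at real points, and converge uniformly there to a function $a$ with $a(0)>0$.

Given $F_k=a_ke^{k\Phi}$, choose $\delta>0$ so small that

$$\operatorname{Re}\big[\Phi(v+iy)-\Phi(v)-iy\cdot\nabla\Phi(v)\big]\le-c|y|^2\tag{S2}$$

for real $|y|\le2\delta$ and small complex $v$, with all arguments inside the domain of the $F_k$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and even, equal to 1 for $|y|\le\delta$ and to 0 for $|y|\ge2\delta$. Define

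$$I_k(x;v)=\Big(\frac k{2\pi}\Big)^{d/2}\int\chi(y)\,F_k(v+iy)\,e^{-kx\cdot(v+iy)}\,dy .$$

The next lemma is a form of analytic stationary phase and complex Fourier inversion (see [12]). We include its proof.

**Lemma 2.** *(i) Near 0, $I_k(x;0)=a_k^*(x)e^{-k\Phi^*(x)}$ for an amplitude $(a_k^*)$.*

*(ii) For each sufficiently small $\tau>0$ there is $\sigma>0$ such that, uniformly in real $|v|\le\sigma$,*
$$F_k(v)=\Big(\frac k{2\pi}\Big)^{d/2}\int_{x\in\mathbb R^d,\,|x|\le\tau}e^{kv\cdot x}I_k(x;0)\,dx+O(e^{-ck}).$$

*Proof.* For holomorphic $H$, integration by parts gives

$$\partial_{v_j}\int\chi(y)H(v+iy)\,dy=i\int\partial_j\chi(y)\,H(v+iy)\,dy.\tag{S3}$$

By (S2), $F_k(v+iy)$ is exponentially small on the support of $\nabla\chi$ when $v$ is small. So for complex $x,v$ in a fixed neighborhood of 0,

$$I_k(x;v)=I_k(x;0)+O(e^{-ck}).\tag{S4}$$

Take $v=z(x)$ and rescale $y$ by $\sqrt k$. Dominated convergence, justified by (S2), gives

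$$e^{k\Phi^*(x)}I_k(x;z(x))\to a(z(x))\det\Phi''(z(x))^{-1/2}$$

uniformly near 0. On a smaller neighborhood, the error in (S4) still vanishes after multiplication by $e^{k\Phi^*(x)}$. The function $a_k^*=e^{k\Phi^*}I_k(\cdot\,;0)$ is holomorphic, and it is real at real points by the symmetry $y\mapsto-y$. This proves (i).

For real $v$, put $J(x)=e^{kv\cdot x}I_k(x;v)$. Fourier inversion at $y=0$ gives

$$F_k(v)=\Big(\frac k{2\pi}\Big)^{d/2}\int_{\mathbb R^d}J(x)\,dx .$$

For small σ, (S4) lets us replace $I_k(x;v)$ by $I_k(x;0)$ on $|x|\le\tau$, with exponentially small error.

For $|x|>\tau$, use (S3) to move the center of integration from $v$ to $v+\epsilon x/|x|$. After a shift by $sx/|x|$, the exponential factor in $J$ has modulus $e^{-ks|x|}\le1$. Therefore

$$|J(x)|\le Ck^{d/2}\Big(e^{-ck}+e^{k[C(\sigma+\epsilon)^2-\epsilon\tau]}\Big).$$

Fix ε small compared with τ. Then $|J(x)|\le Ce^{-c'k}$, with $c'>0$ independent of $\sigma\le\epsilon$. Integrating by parts $2d+2$ times also gives

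$$|J(x)|\le Ck^{d/2}e^{Ck\sigma^2}|x|^{-2d-2}.$$

For small σ, the geometric mean of these two bounds has an exponentially small integral over $|x|>\tau$. ∎

### B. Construction of the prior

Let $\mu=\mathbb E_Q\mathbf c_0$ and $x=t/k-\mu$. The function $\kappa_Q(\theta)=\log\mathbb E_Qe^{\theta\cdot(\mathbf c_0-\mu)}$ is a phase, and so is the analogous $\kappa_P$. Let $V$ be the law of $T$ under $P^{\otimes k}$. The null laws of $T$ are $V(t)e^{k(\theta\cdot x-\kappa_P(\theta))}$.

By aperiodicity, the characteristic functions of $\mathbf c_0$ under $Q$ and $P$ have modulus less than one on $[-\pi,\pi]^d\setminus\{0\}$. Inserting χ in the Fourier inversion formula for $W$ thus costs $O(e^{-ck})$. Lemma 2(i), applied to $e^{k\kappa_Q}$, gives

$$W(t)=(2\pi k)^{-d/2}a_k^Q(x)e^{-k\kappa_Q^*(x)}+O(e^{-ck})$$

for small $x$, and likewise for $V$. Hence, for $x$ in a small fixed ball,

$$\frac{W(t)}{V(t)}=F_k(x)\big(1+O(e^{-ck})\big),\qquad F_k=\frac{a_k^Q}{a_k^P}\,e^{k\Phi},\qquad \Phi=\kappa_P^*-\kappa_Q^* .$$

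The Hessian $\Phi''(0)=\Sigma_P^{-1}-\Sigma_Q^{-1}$ is positive definite, so Φ is a phase. Apply Lemma 2 to this $F_k$, and set

$$w(\theta)=\Big(\frac k{2\pi}\Big)^{d/2}a_k^*(\theta)\,e^{k(\kappa_P(\theta)-\Phi^*(\theta))}\,\mathbf 1\{|\theta|\le\tau\}.$$

The matrix $(\Sigma_P^{-1}-\Sigma_Q^{-1})^{-1}-\Sigma_P$ is positive definite. So for small τ and large $k$,

$$0\le w(\theta)\le Ck^{d/2}e^{-ck|\theta|^2}.\tag{S5}$$

Since $F_k\ge c$ at small real points, Lemma 2(ii) yields $\sigma>0$ such that

$$B_w(t)=W(t)\big(1+O(e^{-ck})\big)\qquad\text{for }|x|\le\sigma .$$

By Hoeffding's inequality, the set $\{|x|>\sigma\}$ has exponentially small mass under $W$, and under every null law with θ in a small fixed ball. By (S5), the same holds under $B_w$.

Finally, add to $w$ an atom of mass $e^{-k}$ at $\theta=0$. The new mixture $B$ is at least $e^{-Ck}$ at every realizable $t$, so $\ell(W,B)\le CkW+B$. Use this bound for $|x|>\sigma$, and (S1) for $|x|\le\sigma$. Lemma 1(a) gives $\Delta\le e^{-ck}$. ∎

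## S3. Proof of Theorem 2

**Upper bound.** In both cases $\bar P_1$ is a product over the groups, and each count $0,\dots,m$ has positive probability. In the Bayesian case, strict overdispersion follows from Eq. (1).

Under NML, the law of a count $j$ is $\mathrm{Bin}(m,1/2)$ reweighted by $(j/m)^j(1-j/m)^{m-j}$. This weight is a strictly increasing function of $|j-m/2|$, which is not constant when $m\ge2$. So the mean is $m/2$ and the variance exceeds $m/4$. Theorem 1 applies in both cases.

**Lower bound.** Let $f$ be the probability generating function of one count. It has degree $m$, and $f(0)>0$.

If the lower bound fails, then $\Delta^{1/k}\to0$ along a subsequence. By Pinsker's inequality there are priors $w_k$ with $\|W-B_{w_k}\|_1^{1/k}\to0$. Evaluate the generating functions at $-y$, for $y\ge0$:

$$f(-y)^k=A_k(y)^n+(-1)^nG_k(y)^n+\epsilon_k(y),\qquad|\epsilon_k(y)|^{1/k}\to0,$$

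where

$$A_k(y)=\|(1-p-py)_+\|_{L^n(w_k)},\qquad G_k(y)=\|(py-1+p)_+\|_{L^n(w_k)} .$$

Both functions are 1-Lipschitz. The function $A_k$ is nonincreasing and at most 1. Also $G_k(0)=0$, and $G_k(y)/y$ is nondecreasing. Along a further subsequence they converge pointwise to functions $A,G$ with the same properties.

Put $N(y)=|f(-y)|^{1/m}$. Taking $n$th roots gives $N\le\max(A,G)$, with equality wherever $A\ne G$. Since $N(0)>0$, we have $A(0)>G(0)$. Since $N(y)\to\infty$, we have $G>A$ for large $y$. So $A(y_0)=G(y_0)=a$ for some $y_0>0$ and $a\ge0$.

Suppose $a>0$. Then $N=A$ to the left of $y_0$, and $N=G$ to the right. By continuity $N(y_0)=a>0$, so $N$ is differentiable at $y_0$. But its left derivative is at most 0 and its right derivative is at least $a/y_0$, a contradiction.

Suppose $a=0$. Then $N(y)\le|y-y_0|$, so $f$ has a zero of order $m$ at $-y_0$. The count is then binomial, which contradicts strict overdispersion. ∎

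## S4. Proof of Theorem 3

### A. Two identities

Here and in Section S5, put $M=m+1$ and

$$f(z)=\frac{1-z^M}{M(1-z)},\qquad K(z,p)=\frac{(n+1)z}{(1-p+pz)^{n+2}} .$$

The generating function of $W$ is $f^k$. The kernel $K$ inverts binomial mixing:

$$\int_0^1b_p(t)K(z,p)\,dp=z^{-t}\qquad(\operatorname{Re}z>0,\ 0\le t\le n).\tag{S6}$$

For $z>0$, this follows by substituting $q=pz/(1-p+pz)$ in $(n+1)\int_0^1 b_q(t)\,dq=1$. The general case follows by analytic continuation. We also use

$$|1-p+pe^{i\eta}|^2=1-4p(1-p)\sin^2(\eta/2).\tag{S7}$$

### B. The high-frequency part of $W$

Let $k$ be fixed. *Negligible* means $O(m^{-N})$ for every $N$, uniformly in $t$ and $p$. Put

$$t_j=jM,\qquad\alpha_j=(-1)^j\binom kjM^{-k},\qquad\Pi(s)=\frac{(s+1)\cdots(s+k-1)}{(k-1)!}.$$

Then $f(z)^k=\sum_{j=0}^k\alpha_jz^{t_j}(1-z)^{-k}$, and so

$$W(t)=\sum_{j=0}^{k-1}\alpha_j\Pi(t-t_j)\mathbf 1\{t\ge t_j\},\qquad0\le t\le n.$$

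In particular, $mW(t)-\rho_k(t/m)\to0$ uniformly. Also $W(t)\ge M^{-k}$.

For $1\le j\le k-1$, let $p_j=j/k$ and define the critical frequency

$$\xi_j=\left(\frac{(k-1)\log m}{np_j(1-p_j)}\right)^{1/2}.$$

Fix $0<\lambda<\lambda'$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-\lambda,\lambda]$ and to 0 outside $[-\lambda',\lambda']$. With $\chi_j(\eta)=\chi(\eta/\xi_j)$, define the real quantities

$$R_j(t)=\frac{\alpha_j}{2\pi}\int_{-\pi}^{\pi}\frac{1-\chi_j(\eta)}{(1-e^{i\eta})^k}\,e^{i(t_j-t)\eta}\,d\eta,\qquad U_j=\frac{\alpha_j^2}{2\pi W(t_j)}\int_{-\pi}^{\pi}\frac{1-\chi_j(\eta)}{|1-e^{i\eta}|^{2k}}\,d\eta .$$

The $N$th derivative of $(1-\chi_j)(1-e^{i\eta})^{-k}$ has $L^1$ norm $O(\xi_j^{1-k-N})$. Integration by parts gives

$$|R_j(t)|\le C_N\,m^{-(k+1)/2}\big(1+|t-t_j|/\sqrt m\big)^{-N}.\tag{S8}$$

Parseval's identity gives

$$\sum_t\frac{R_j(t)^2}{W(t_j)}\le U_j,\qquad\sum_t\frac{W(t)R_j(t)}{W(t_j)}=U_j+\text{negligible}.\tag{S9}$$

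In the second formula, $U_j$ comes from the $j$th term of $f^k$. Each other term contains a factor $e^{i(t_j-t_l)\eta}$ with $|t_j-t_l|\ge M$, and is negligible by integration by parts.

Let $U=\sum_jU_j$ and $\mathcal D=C_k(m\log m)^{1/2-k}$. We have $W(t_j)\sim\rho_k(j)/m$, and

$$\int_{\xi\le|\eta|\le\pi}|1-e^{i\eta}|^{-2k}d\eta\sim\frac{2\xi^{1-2k}}{2k-1}\qquad(\xi\to0).$$

Substituting the value of $\xi_j$ gives

$$\big((\lambda')^{1-2k}-o(1)\big)\mathcal D\le U/2\le\big(\lambda^{1-2k}+o(1)\big)\mathcal D .$$

We will prove $\Delta\ge(1-o(1))U/2$ when $\lambda>1$, and $\Delta\le(1+o(1))U/2$ when $\lambda'<1$. Letting $\lambda,\lambda'\to1$ then proves the theorem.

### C. Lower bound: a better canonical e-variable

Take $\lambda>1$. Put $h_j=R_j/W(t_j)$ and $h=\sum_jh_j$. By (S8) and (S9),

$$\|h\|_\infty\to0,\qquad\mathbb E_Wh=(1+o(1))U,\qquad\mathbb E_Wh^2\le(1+o(1))U .$$

Fix $0<\epsilon<1/4$ with $4\epsilon<(\lambda^2-1)(k-1)$. If $|np-t_j|>m^{1/2+\epsilon}$, then $\mathbb E_ph_j$ is negligible, by (S8) and Hoeffding's inequality.

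Otherwise $p=p_j+o(1)$. For $\lambda\xi_j\le|\eta|\le\pi$, (S7) then gives

$$|\mathbb E_pe^{-i\eta T}|\le m^{-\lambda^2(k-1)/2+o(1)} .$$

Inserting this in the definition of $R_j$, we obtain for large $m$

$$|\mathbb E_ph_j|\le m^{-(1+\lambda^2)(k-1)/2+o(1)}\le m^{1-k-2\epsilon}.$$

Define the correction

$$g(t)=m^{-k}+2m^{1-k-2\epsilon}\sum_{j=1}^{k-1}\mathbf 1\{|t-t_j|\le2m^{1/2+\epsilon}\}.$$

By the two cases above and Hoeffding's inequality, $\mathbb E_pg\ge\mathbb E_ph$ for every $p$ once $m$ is large. So $E=1+h-g$, which is then positive, is a canonical e-variable.

Since $\max W=O(1/m)$, we have $\mathbb E_Wg=O(m^{1/2-k-\epsilon})=o(U)$. Expanding the logarithm in Lemma 1(b) gives

$$\Delta\ge\mathbb E_W(h-g)-\big(\tfrac12+o(1)\big)\mathbb E_W(h-g)^2\ge(1-o(1))\,U/2 .$$

### D. Upper bound: a nonnegative prior

Take $\lambda'<1$. Let $\Gamma^+$ and $\Gamma^-$ be the real axis with the interval $[-m^{-1/2},m^{-1/2}]$ replaced by a half-circle above and below 0, respectively. Set $\chi_j=1$ on these half-circles, which is consistent because $m^{-1/2}=o(\xi_j)$. Define

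$$w_j^\pm(p)=\frac{\alpha_j}{2\pi}\int_{\Gamma^\pm}\chi_j(\eta)\,\frac{e^{it_j\eta}}{(1-e^{i\eta})^k}\,K(e^{i\eta},p)\,d\eta .$$

These functions are real, by the symmetry $\eta\mapsto-\bar\eta$.

For integer $s$, integrate $e^{-is\eta}(1-e^{i\eta})^{-k}/2\pi$ from $-\pi$ to $\pi$. By Cauchy's formula, the result along $\Gamma^+$ is $\Pi(s)\mathbf 1\{s\ge0\}$. The result along $\Gamma^-$ is smaller by the residue term $\Pi(s)$. So, with $q_j=w_j^+-w_j^-$, (S6) gives

$$B_{w_j^+}(t)=\alpha_j\Pi(t-t_j)\mathbf 1\{t\ge t_j\}-R_j(t),\qquad B_{q_j}(t)=\alpha_j\Pi(t-t_j).$$

As a residue at a pole of order $k$, the function $q_j$ is a polynomial in $p$ of degree less than $k$. Moreover,

$$(n+1)\int_0^1b_p(t)\,p^l\,dp=\frac{(t+1)\cdots(t+l)}{(n+2)\cdots(n+l+1)}.\tag{S10}$$

Let $q_0$ be the positive multiple of $p^{k-1}$ with $B_{q_0}=\alpha_0\Pi$, and put $w=q_0+\sum_{j=1}^{k-1}w_j^+$. Then

$$B_w=W-\sum_{j=1}^{k-1}R_j .$$

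It remains to control the sign of $w$. We compare it with the piecewise polynomial

$$q(p)=\sum_{j=0}^{k-1}q_j(p)\mathbf 1\{np\ge t_j\}.$$

By (S10), the map $u\mapsto(n+1)B_u$ is invertible on polynomials of degree less than $k$. In the variable $t/n$, it converges to the identity. Hence $q(p)\to k\rho_k(kp)$ uniformly.

On its first piece, $q=q_0\ge0$. On its last piece, $q$ is a positive multiple of $(1-p)^{k-1}$, because $W(t)=\alpha_0\Pi(n-t)$ for $t_{k-1}\le t\le n$.

Now $w-q=\sum_jw_j^\pm$, with sign $+$ if $np<t_j$ and sign $-$ otherwise. Substituting $\eta=y/\sqrt m$, we can write the $j$th term as

$$O\big(m^{-(k-1)/2}\big)\int e^{iy(t_j-np)/\sqrt m}H(y)\,dy,\qquad H(y)=\frac{\chi_j(\eta)}{[\sqrt m(1-e^{i\eta})]^k}\cdot\frac{e^{i(np+1)\eta}}{(1-p+pe^{i\eta})^{n+2}} .$$

By the choice of sign, the exponential in front of $H$ has modulus at most one on the contour. The last fraction equals $\exp(kp(1-p)y^2/2+o(1))$, uniformly for complex $y=O(\sqrt{\log m})$. Hence, on the contour,

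$$|H(y)|\le C|y|^{-k}m^{\gamma_j(p)(k-1)/2},\qquad\gamma_j(p)=(\lambda')^2\,\frac{p(1-p)}{p_j(1-p_j)} .$$

By Cauchy's estimates, each derivative of $H$ is $O(m^C)$, with an exponent $C$ independent of the order.

Choose $0<\delta<1/(4k)$ such that $\gamma_j(p)\le\lambda'<1$ for $|p-p_j|\le\delta$. For these $p$, the $j$th term is $o(1)$. For all other $p$, each integration by parts gains a factor $O(m^{-1/2})$, so the term is negligible. No boundary terms arise, since $H$ is holomorphic at the corners of the contour and vanishes at its ends.

It follows that $w>0$ on $[1/(2k),1-1/(2k)]$ for large $m$, and that its negative part elsewhere is negligible. So $\tilde w=w+m^{-4k}$ is nonnegative. By (S8) and the bounds on $W$, we have $B_{\tilde w}/W\to1$ uniformly. Lemma 1(a), (S8) and (S9) give

$$\Delta\le\big(\tfrac12+o(1)\big)\sum_t\frac{(W(t)-B_{\tilde w}(t))^2}{W(t)}\le(1+o(1))\,U/2 .\qquad∎$$

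## S5. Proof of Theorem 4

Theorem 3 covers bounded $k$. It therefore suffices to prove $\log(1/\Delta)\sim k\log m$ along any sequence with $m\to\infty$ and $k\to\infty$. Constants below do not depend on $m$, $k$, $p$ or $t$.

### A. Lower bound

Let ξ be the least odd multiple of $\pi/M$ exceeding $(\log m)/\sqrt m$. Put $t_*=\lfloor k/2\rfloor M$ and

$$g(t)=e^{-(t-t_*)^2/n}\cos(\xi t),\qquad h(t)=\sum_{j=0}^k(-1)^j\binom kjg(t+j).$$

Since $(1-z)^kf(z)^k=M^{-k}(1-z^M)^k$ and $\cos(\xi jM)=(-1)^j$,

$$\mathbb E_Wh=M^{-k}\sum_{j=0}^k(-1)^j\binom kjg(jM)\ge M^{-k}.$$

With $Z\sim N(0,2/n)$, we also have

$$h(t)=\operatorname{Re}\,\mathbb E\Big[e^{-iZt_*}\big(1-e^{i(\xi+Z)}\big)^ke^{i(\xi+Z)t}\Big].\tag{S11}$$

Hence $\|h\|_\infty\le\mathbb E|\xi+Z|^k\le(\xi+\sqrt{2k/n})^k\le(2\xi)^k$.

For $p\in[1/4,3/4]$, split (S11) according to whether $|Z|\le\xi/2$, and use (S7). This gives $|\mathbb E_ph|\le C2^ke^{-cn\xi^2}$.

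For all other $p$, Hoeffding's inequality gives $|T+j-t_*|\ge n/8$ for all $0\le j\le k$, except with probability $Ce^{-cn}$. So $|\mathbb E_ph|\le C2^ke^{-cn}$.

As $n\xi^2\ge k\log^2m$, both bounds are eventually below $M^{-k}/2$. Thus $\|W-B_w\|_1\ge\frac12(2M\xi)^{-k}$ for every prior $w$. Pinsker's inequality yields

$$\Delta\ge\tfrac18(2M\xi)^{-2k}=m^{-k(1+o(1))}.$$

### B. Upper bound

Fix $0<\epsilon<1$. Put $a=m^{\epsilon-1}$, $\bar p=\min(p,1-p)$ and $\xi(p)=(m\bar p)^{-1/2}$. Define

$$w(p)=\frac{\mathbf 1\{\bar p\ge a\}}{2\pi}\int_{|\eta|\le\xi(p)}f(e^{i\eta})^kK(e^{i\eta},p)\,d\eta .$$

This function is real, and $w(p)=w(1-p)$.

**Step 1: eventually $0\le w(p)\le(n+1)(C\bar p)^k$.** Let $a\le p\le1/2$ and $\xi=\xi(p)$. For $s\ge0$, let $X_s$ have probabilities proportional to $e^{-sj}$ on $\{0,\dots,m\}$. Let $q_s=pe^{-s}/(1-p+pe^{-s})$.

At $s=0$ we have $\mathbb EX_s\ge mq_s$. At $s=3/(mp)$ we have $\mathbb EX_s\le1/s<mq_s$. So some $s\in[0,3/(mp)]$ satisfies

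$$\mathbb EX_s=mq_s=:\mu\in[mp/2,mp].$$

Here $s\to0$ and $\mu\to\infty$, uniformly in $p$. Both $\mathbb EX_s$ and $Mf(e^{-s})$ are of order $\min(m,1/s)$, so $cp\le f(e^{-s})\le Cp$.

In the variable $z=e^{i\eta}$, deform the arc of integration to the arc of radius $e^{-s}$, together with two radial segments. On the new contour,

$$\operatorname{Re}(1-p+pz)\ge1-p(s+\xi^2/2)\ge1-4/m,$$

so $|K|\le(n+1)C^k$. On the segments, $|f|\le C/(m\xi)\le Cp/\sqrt\mu$. Their contribution is therefore at most $(n+1)(Cp/\sqrt\mu)^k$ in modulus.

The arc contributes

$$\frac{f(e^{-s})^kK(e^{-s},p)}{2\pi\mu}\int_{|y|\le\mu\xi}\Psi(y)^k\,\frac{e^{iy/\mu}}{\beta(y)^2}\,dy,\tag{S12}$$

where $\beta(y)=1-q_s+q_se^{iy/\mu}$ and $\Psi(y)=\beta(y)^{-m}\,\mathbb Ee^{iyX_s/\mu}$.

We claim that the integral in (S12), which is real, eventually lies between $c/\sqrt k$ and $C/\sqrt k$. It suffices to check this along subsequences, with $p$ varying, on which $ms$ converges in $[0,\infty]$. Along such a subsequence, $X_s/\mu$ converges in law to a variable $Y$ of mean one that is uniform, truncated exponential or exponential. The moment generating functions of $X_s/\mu$ are uniformly bounded near 0.

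Consequently $\Psi(y)\to\mathbb Ee^{iy(Y-1)}$, uniformly on a complex neighborhood of 0 and on real compact sets. There are three ranges of $y$.

- Near 0, we have $\Psi(0)=1$, and $\Psi'(0)=0$ by the choice of $s$. So $\Psi(y)=1-(\operatorname{Var}Y+o(1))y^2/2+O(|y|^3)$.
- On compact sets away from 0, we have $|\Psi|\le1-c$, because $Y$ has a density.
- On the whole range, $|\beta|^{-m}\le C$ and $|f(z)|\le2/(M|1-z|)$. Hence $|\Psi(y)|\le C/|y|$.

Also $e^{iy/\mu}\beta^{-2}\to1$ uniformly. By Laplace's method, the integral is asymptotic to $\sqrt{2\pi/(k\operatorname{Var}Y)}$. This proves the claim.

Since $K(e^{-s},p)\ge(n+1)/2$, the quantity (S12) lies between $(n+1)(cp)^k/(\mu\sqrt k)$ and $(n+1)(Cp)^k$. It dominates the segments, because $\mu\sqrt k\,(C/\sqrt\mu)^k\to0$. Step 1 follows.

**Step 2: if $x=t/n$ satisfies $\bar x\ge2a$, then $|W(t)-B_w(t)|\le(C\bar x/m)^{k/2}$.** Let $I_\eta=\{p:\bar p\ge a,\ \xi(p)\ge|\eta|\}$. Fourier inversion gives

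$$W(t)-B_w(t)=\frac1{2\pi}\int_{-\pi}^\pi f(e^{i\eta})^kJ(\eta)\,d\eta,\qquad J(\eta)=e^{-it\eta}-\int_{I_\eta}b_p(t)K(e^{i\eta},p)\,dp .$$

For $|\eta|\le1$, (S7) gives $|K|\le(n+1)e^{2n\bar p\eta^2}$. On $I_\eta$ this is at most $(n+1)e^{2k}$, so $|J|\le1+e^{2k}$ for all η.

If $|\eta|\ge\xi(x)/2$, then $|f(e^{i\eta})|\le2\pi\sqrt{\bar x/m}$. These frequencies therefore satisfy the claimed bound.

If $|\eta|<\xi(x)/2$, then (S6) expresses $J$ as the integral of $b_pK$ over the complement of $I_\eta$. There, either $\bar p<\bar x/2$ or $\bar p>4\bar x$. The Chernoff bound and the Hellinger lower bound on relative entropy give

$$b_p(t)\le e^{-n(\sqrt{\bar x}-\sqrt{\bar p})^2}\le e^{-cn\max(\bar x,\bar p)}.\tag{S13}$$

Since $\eta^2\le m^{-\epsilon}$, we obtain $|J|\le(n+1)e^{-cna}\le m^{-k}$. This completes Step 2.

**Step 3: the divergence.** The law $W$ is symmetric and unimodal, being a convolution of symmetric log-concave laws. For $t\le n/2$, consider the event that every group count is at most $t/k$. It shows that $W\{T\le t\}\ge(x/2)^k$. Hence

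$$W(t)\ge\frac{(\bar x/2)^k}{n+1}\qquad\text{for all }t.$$

For $\bar x\ge2a$, Step 2 now gives $|B_w/W-1|\le(n+1)(Cm^{-\epsilon/2})^k\to0$. By (S1),

$$\ell(W(t),B_w(t))\le(n+1)(C/m)^k .$$

For $\bar x<2a$, we have

$$W(t)\le\binom{n\bar x+k}kM^{-k}\le(3ea)^k=:u .$$

For these $t$ we also have $B_w(t)\le(n+1)(Ca)^k$. This follows from Step 1 for $\bar p\le8a$, and from Step 1 together with (S13) for $\bar p>8a$.

Add the constant $(n+1)u$ to $w$, which adds $u$ to every $B_w(t)$. Lemma 1(a) and (S1) give

$$\Delta\le(n+1)^2(Ca)^k=m^{-k(1-\epsilon-o(1))}.$$

Since ε is arbitrary, this matches the lower bound. ∎
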